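# Beyond Sparse Traffic: Liveness and Capacity Guarantees from Car-to-Car Rules on Two-Lane Roads

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local driving rules are useful to a city only if they stay live when the roads are busy. We give a randomized protocol in which vehicles talk only within a constant distance, never leave their chosen routes, and get no help from roadside computers. It applies to every network of two-lane road segments longer than a fixed constant. We assume that vehicles enter from off-road lots, follow simple paths, share a map and a clock, and send reliable messages of any length. Under every demand, the protocol avoids collisions and brings every vehicle to its destination. Under Poisson demand up to a fixed fraction of road capacity, a trip of length $d$ takes expected time $O(d\log^3 n)$ after a start-up period. The fraction is independent of the size $n$ of the network, its layout and the routes. Any set of routes with known congestion $C$ and maximum length $D$ is cleared with high probability in time $O(C+D\log^5(n+C))$. When the first term dominates, this is within a constant factor of the best centralized schedule.

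## I. Introduction

Vehicles that obey common rules can be proved safe as a group, an approach that goes back to the social laws of Shoham and Tennenholtz [2]. Progress is harder to secure. A queue can spill back around a loop and block its own head, even though no vehicle sees the whole loop.

Cai, Phan-Minh, Chung and Murray [1] give a protocol for vehicles with inertia, each of which perceives only a bounded bubble. Their liveness theorem requires the entire network to contain fewer vehicles than would fill its smallest loop. A city with short blocks is thus allowed a bounded number of vehicles, however large it is. They leave the prevention of loop deadlock open. Preventing it is easy if vehicles may be admitted one at a time, so we ask what it must cost. *Can vehicles that know only their surroundings exclude gridlock while keeping a constant fraction of the capacity available to a central dispatcher?*

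Several methods guarantee progress in dense traffic. PIBT [3] and its extension to all maps with enough vacancies [4] bring every agent to its goal, but they push agents off their routes. OpenRing [5] prevents deadlock on one-way lanes with only two places per segment. Its guaranteed throughput is positive, but does not grow with the network.

Comparisons with capacity come from packet routing. Leighton, Maggs and Rao [6] proved that paths with congestion $C$ and length $D$ have a schedule of length $O(C+D)$ with constant buffers; see also [7]. That schedule is computed centrally. Their on-line algorithm uses logarithmic buffers, and the faster one of Ostrovsky and Rabani [8] does not have constant buffers either. Universal on-line methods for small buffers drop and resend packets [9] or deflect them [10]. A vehicle on a fixed route allows neither. In all of these models the nodes also compute, whereas an empty road cannot even pass on a message.

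We answer the question positively for two-lane networks, under the assumptions in the abstract. This paper contributes: 1) an invariant under which a queue carries the messages needed to resolve it; 2) a sampling rule that briefly parks a few vehicles as relays on busy roads, without knowing which roads are busy; 3) safety and liveness under every demand; and 4) throughput within a constant factor of the centralized optimum, with expected trip times within a polylogarithmic factor of free flow under Poisson demand.

To our knowledge, no earlier on-line protocol attains a constant fraction of capacity on arbitrary routes with constant storage, no losses and no detours. We do use more communication than the packet algorithms above, and our constants are large.

## II. Discrete-Time Routing Game

The game is played on a directed graph $G$ whose vertices, called *bays*, are short stretches of road. Distance and connectivity ignore edge directions. Degrees are at most a constant $\Delta\ge2$. Each bay has $B=23$ *places*, each holding one agent, and the places are divided into classes. A bay may also have an off-road *lot* of unlimited size, which agents can leave in any order.

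The roads are initially empty, and finitely many agents appear in each round. An agent has a *route*, which is a simple directed path $(v_1,\dots,v_d)$. Its *position* is $0$ in the lot of $v_1$, is $i$ in $v_i$, and is $d+1$ once it has left the network.

In one *round*, agents exchange messages, and each may then ask to advance one position onto a place of a specified class. Requests to leave the network are always granted. All requests for a class in a bay are granted if their number, plus the number of agents on that class at the start of the round, is at most the size of the class. Otherwise some may be refused.

**Definition II.1 (Demand).** The *congestion* of a set of agents is the largest number of their routes through one bay. Under *Poisson demand*, agents with route $\pi$ appear at rate $\lambda_\pi$ per round, independently for different routes. The *load* is $\max_v\sum_{\pi\ni v}\lambda_\pi$.

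An agent's *trip time* runs from its appearance to its exit, and so includes waiting in the lot. Under Poisson demand, a statement about a given agent refers, as usual, to one agent added to the process.

## III. Agent Class

### A. Agent Attributes

Agents have distinct IDs, which under Poisson demand we take to be independent uniform labels. Each agent has private randomness and knows its own route, the map and the time. Agents share an upper bound $n$ on the number of bays and an upper bound $D\le n$ on route lengths. The choice $D=n$ is always valid. By enlarging $n$, we may assume that it exceeds any fixed constant.

### B. Limits on Agent Perception

An agent's messages reach only the agents within distance three in $G$. An agent in a lot counts as being at its bay. Message length and local computation are unrestricted. Roads store and transmit nothing.

**Definition III.1 (Covered Bay).** Suppose a set of agents stands still to carry out a computation. A bay is *covered* if one of them is within distance one of it. The one with least ID is its *keeper*.

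Keepers can be elected in one round, and keepers of adjacent bays can hear each other. Covered bays therefore act as a synchronous communication network.

## IV. Road Network Environment

The game can be played in a grid world like that of [1], by agents with bounded speed and acceleration that can start, stop, turn and change lanes. We assume that intersections have bounded size, and that every directed road segment has two lanes and length at least a constant $\ell_0$.

Cut the segments into bays of length between $\ell_0$ and $2\ell_0$. Sources lie at upstream ends of bays and sinks at downstream ends. Mark $B$ places in the curb lane of each bay. We take $\ell_0$ large enough, and space the places widely enough, for the following maneuver.

**Definition IV.1 (Hop).** A *hop* is a bounded sequence of legal driving actions that starts at rest on a place or in a lot. It ends at rest on a chosen place of the route's next bay, or at the sink. It touches no other place.

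Hops obey the agents' inertial dynamics and use the second lane to pass standing agents. Appendix A implements a round by $O(1)$ time steps of collision-free hops, with traffic lights on a fixed cycle.

Under any controller, only $O(1)$ agents can enter a bay per time step. Hence no controller, even a centralized one, sustains a load above some constant. Likewise, a trip through $d$ bays takes time $\Omega(d)$, and clearing routes with congestion $C$ and maximum length $D$ takes time $\Omega(C+D)$.

## V. The Agent Protocol

Put
$$L=\lceil\log_2 n\rceil,\qquad M=125L,\qquad \Lambda=M^2,\qquad \delta=\frac{(2\Delta^2)^{-4}}{4e}.$$
A *phase* lasts $\Phi=c_1\Lambda$ rounds, where $c_1$ is the constant of Lemma C.1. An *epoch* lasts $Q$ phases, or $K=Q\Phi$ rounds, where
$$Q_0:=\lceil 500\Lambda DL/\delta\rceil\le Q\le n^2 .$$
Epoch $0$ begins one phase after time $0$. Finally, put $q=1/(\Lambda D)$ and $\varepsilon=\delta/(4c_1)$. Note that $\varepsilon$ does not depend on $n$ or $D$.

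### A. Itineraries and Markers

Each agent follows an imaginary *marker*, which is never blocked.

**Definition V.1 (Itinerary).** An itinerary consists of a route, a release phase and *marks* $0=m_0<m_1<\dots<m_k=d+1$, with consecutive marks at most $\Lambda$ apart. In each phase from the release phase on, the marker moves from its mark $m$ to the next mark $m'$. It *visits* the bays $v_i$ with $m<i\le \min(m',d)$, and *rests* at $v_{m'}$ if $m'\le d$. The move is *supported* if every $v_i$ with $m<i<m'$ holds a parked relay agent throughout the phase.

An agent is *active* from its release until it *finishes*. It finishes in the phase in which its marker reaches $d+1$, or in which it becomes a relay (Section V-C). An active agent standing at a position $x\ge1$ between phases is a *resident* of that bay. The protocol maintains the following invariant between phases.

**(I)** *Each bay has at most one resident. An active agent with position $x$ and marker $m$ has $x\le m$, and every bay $v_i$ with $x<i\le m$ has a resident.*

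So whenever an agent lags, a chain of agents connects it to its marker.

### B. Action Selection Within a Phase

Active agents and relays stand still during the first three steps.

1. **Probe.** Each active agent sends a message, its *token*, along its route to its next mark $m'$.
2. **Assign places.** The tokens of finishing agents are set aside, and these agents take $x'=m'$. In each round, a bay with several remaining tokens keeps one and sends each of the others back one position along that token's route. It keeps its resident's token if that is present, and otherwise the one with least ID. Position $0$ keeps all tokens. The final position of an agent's token is its target $x'$.
3. **Plan.** The agent's *leg* consists of the bays at positions $x+1,\dots,\min(x',d)$. The keepers compute an entry time $t$ for every bay of every leg, using Lemma B.1.
4. **Drive.** The agent enters each bay of its leg in round $\lceil t\rceil$ of this step. If $x'=d+1$, it exits in the round after completing its leg.

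Five *working* places per bay will suffice for this.

### C. Relay Selection

Without relays, a marker advances one bay per phase, which gives a throughput of order only $1/\Phi$. Relays let it cross $\Lambda$ busy bays at once.

On appearing, an agent selects at most one position $j\in\{1,\dots,d\}$, each with probability $q$. It is a *scout* if it selects one and a *traveller* otherwise. Agents are organized into *sessions*. Session $s$ has one place per bay, its *post*, and runs as follows.

1. Its scouts are released in epoch $s$, with every position as a mark. When a scout's marker moves to its selected position $j$, it claims the post of $v_j$ if that post is vacant. Ties are broken by ID. A successful scout ends its leg on the post and becomes a relay. The others drive on to their exits.
2. Its travellers are released in epoch $s+2$. Each draws a uniform offset $u$ modulo $\Lambda$. Its marks are $0$, $d+1$, the positions congruent to $u$, and the positions whose bay has no relay of this session. Its token discovers each mark when it is needed.
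3. Each relay is released again $4Q$ phases after its first release. It follows $(v_{j+1},\dots,v_d)$, with its post as position $0$ and every position as a mark.

An itinerary lasts at most $D+1\le Q$ phases. Thus the relays are in place throughout epochs $s+2$ and $s+3$, and the session is due to end with epoch $s+5$. The end of that epoch is the *deadline* of its agents.

There are two ways to choose release phases.

- **Immediate release.** An agent is released in the phase after it appears, and this determines its session. Travellers that would be released in epoch $0$ or $1$ wait $2Q$ more phases.
- **Batched release.** An agent joins session $s$, where $s$ is the next epoch to begin. It picks a uniform phase of epoch $s$ if it is a scout, and of epoch $s+2$ otherwise.

### D. Backup Plan

Overload or bad luck can disrupt these steps. An agent with no valid instruction, or whose request is refused, stays where it is.

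The sessions are divided into consecutive *groups* of $n^2$. The places of a bay form two *banks* of eleven, together with one *reserved* place. Group $b$ uses only bank $b\bmod2$ and ignores the agents of other groups. A bank has five working places, which form one class, and six posts, each a class of its own. Session $s$ uses post $s\bmod 6$. All active agents of a group carry out Section V-B together.

An agent still present at its deadline is *overdue*, and from then on follows only this rule. Time is divided into turns of $n+2$ rounds, given cyclically to the unreserved places and the lots. When a place's turn begins, an overdue agent on it drives to its exit using only reserved places. When a lot's turn begins, its overdue agent with the earliest deadline does so, with ties broken by ID. One cycle of turns lasts at most $25n^2$ rounds.

Several ingredients have precedents. The reserved places resemble the recovery lane of DISHA [11], and keepers resemble virtual stationary automata [12]. Parked cars have been proposed as radio relays [13]. The assignment step is a variant of the parking process [14].

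## VI. Formal Guarantees

The guarantees use the assumptions of Sections II–IV, namely:

1. Segments have two lanes and length at least $\ell_0$, and the lights follow the fixed cycle of Appendix A.
2. The roads start empty, and agents enter from lots with simple routes.
3. All agents follow the protocol and share a map, a clock and its parameters.
4. Messages within the bubble are reliable and may have any length.

### A. Safety and Liveness Guarantee

**Theorem VI.1.** *For every demand, either release rule and every outcome of the random choices, no collision occurs and every agent reaches its destination along its own route.*

*Proof sketch.* Simultaneous hops occupy disjoint regions. An agent either meets its deadline or is eventually served by the backup plan. Appendix D gives the details.

### B. Capacity Guarantees

**Theorem VI.2 (Random Demand).** *Use immediate release with $Q=Q_0$. Under any Poisson demand of load at most $\varepsilon$, an agent with a route of $d$ bays that appears after the first $2K$ rounds has expected trip time*
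$$O(d\log^3 n).$$
*With probability at least $1-n^{-100}$, its trip time is $O(D\log^5 n)$.*

The agents need not know the rates $\lambda_\pi$. By Section IV, any rates that some centralized controller can sustain satisfy the hypothesis after scaling by a fixed constant. In an evenly loaded city, the number of agents on the road is then proportional to the size of the city.

**Theorem VI.3 (Worst-Case Demand).** *Use batched release, with a demand fixed independently of the agents' random choices.*

1. *Suppose the agents appearing in any $K$ consecutive rounds have congestion at most $\varepsilon K$. Then each agent has trip time at most $7K$ with probability at least $1-n^{-100}$.*
2. *Suppose all agents appear at time $0$ and know a bound $C$ on their congestion. Enlarge $n$ if necessary so that $C\le n$. For a suitable $Q$, with probability at least $1-n^{-100}$, all of them exit within $O(C+D\log^5 n)$ rounds.*

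*Proof sketch.* Every busy bay receives a relay, so few markers rest at any bay. By (I), a connected set of $k$ occupied bays contains at least $k$ markers. Queues therefore have logarithmic size and can be resolved within a phase. The residents and relays cover all legs, which lets them compute a timetable. Failures are rare enough for the backup plan to absorb them. Appendices B, C and E give the full proofs.

The bound on a group's failure probability uses the demand hypothesis only for that group. After a period of overload, later groups therefore meet their deadlines with the same high probability.

## VII. Conclusion and Future Work

On two-lane networks with off-road sources, local rules can exclude gridlock at the cost of only a constant factor in capacity. Neither the bubble nor the storage per bay has to grow with the network.

The protocol proves that this is possible, but its constants are too large for practical use, and we have not simulated it. It remains open whether 1) the logarithmic factors in the trip time can be removed, 2) the clearing bound holds without knowledge of $C$, 3) short messages suffice, and 4) the same guarantees hold on single-lane roads.

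## Appendix

### A. Rounds on the Road Network

**Lemma A.1.** *A round can be carried out in $O(1)$ time steps without collision, whatever requests the agents make.*

*Proof.*

1. The *region* of a bay consists of the bay, its source and sink, its successor bays and any intersection between them. Each region meets $O(1)$ others. Color the bays with $O(1)$ colors so that bays of the same color have disjoint regions.
2. Give each color $2B$ time slots, each long enough for a hop. In every bay of that color, one slot belongs to each place. The other $B$ belong to the lot, and each class receives as many of them as it has places. Agents in the lot take the slots of their requested class in ID order. At an intersection, only the approach whose color is current has a green light.
3. In its slot, an agent hops if it is exiting or if it sees a free place of the requested class. Simultaneous hops lie in disjoint regions. All other agents on the road stand on places, which these hops do not touch. So no collision occurs.
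4. If the requests for a class and its initial occupants together fit in the class, every requester has a slot and finds a free place. ∎

### B. Timetable Lemma

We use two standard bounds. If $X$ is Poisson or a sum of independent indicators, and $\mathbb EX\le\mu$, then
$$\Pr[X\ge y]\le(e\mu/y)^y\quad(y\ge\mu),\qquad \Pr[X>(1+\eta)\mu]\le e^{-\eta^2\mu/3}\quad(0<\eta\le1).\tag{1}$$

We also use the following distributed form of Moser–Tardos resampling [15].

**Resampling theorem (Chung, Pettie and Su [16]).** *Let $N$ ordered bad events be determined by independent variables. Suppose each has probability at most $p$ and shares variables with at most $\kappa$ others, where $\kappa\ge2$. In one iteration, resample the variables of each occurring event that precedes all of its occurring neighbors. After $k$ iterations, the probability that any bad event occurs is at most $N(2ep\kappa^2)^k$.*

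This is their asymmetric theorem with all weights equal to $1/(\kappa^2+1)$.

The next lemma shows that keepers can compute a timetable in about the time it takes to drive it. The proof follows the scale-by-scale refinement of [6], with delays spread along the path as in [7].

**Lemma B.1.** *Suppose every leg has at most $2\Lambda$ bays, every bay is on at most $2\Lambda$ legs, and all bays on legs are covered. In $O(\Lambda)$ rounds, with probability at least $1-n^{-120}$, the keepers can assign a time $t_{a,i}\in[1,O(\Lambda)]$ to the $i$-th bay of each leg $a$ so that:*

- *$1\le t_{a,i+1}-t_{a,i}\le3$;*
- *each bay has at most three entry times in any interval $(y,y+4]$.*

*Proof.* Call a timetable *$(W,A)$-smooth* if each bay has at most $A$ entry times in every interval $(y,y+W]$. Let $W_*$ be a large constant and $\rho=W_*^{-0.9}$. Define scales $W_0=\lceil300L/\rho\rceil$ and $W_{k+1}=\max(\sqrt{W_k},W_*)$, ending at $W_*$. Each stage below involves $n\cdot O(\Lambda)\le n^2$ events. Since routes are simple, the entries at one bay belong to different legs.

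1. **Initial delays.** Let $t_{a,i}=X_a+2i$, with the $X_a$ independent and uniform on $[0,16\Lambda/\rho]$. At a given bay, an interval $(kW_0,(k+2)W_0]$ receives at most $\rho W_0/4$ entries in expectation. By (1), it receives $\rho W_0$ or more with probability at most $(e/4)^{300L}$. So the timetable is $(W_0,\rho W_0)$-smooth except with probability $n^{-160}$.

2. **Perturbation at scale $W$.** Put $h=\lceil W^{1.01}\rceil$ and $\eta=W^{-0.01}$. For each leg, draw independent uniform variables $U_0,U_1,\ldots\in[0,1)$. For $i=jh+r$ with $0\le r<h$, add to its $i$-th time the amount
$$2W\,\Big\|U_j+\frac rh\{U_{j+1}-U_j\}\Big\|.$$
Here $\{\cdot\}$ is the fractional part and $\|\cdot\|$ is the distance to the nearest integer.

   The variables $U_j$ and $\{U_{j+1}-U_j\}$ are independent, so each added amount is uniform on $[0,W]$. Consecutive amounts differ by at most $2W/h\le2\eta$. Each entry depends on two variables, and each variable affects at most $2h$ consecutive entries.

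   If the old timetable is $(W,\sigma W)$-smooth, the expected number of new times at a bay in an interval $J$ is
$$\frac1W\int_J\#\{\text{old times in }(y-W,y]\}\,dy\le\sigma|J|.\tag{2}$$

3. **Passing to the next scale.** Suppose the timetable is $(W,\sigma W)$-smooth, where $W=W_k$ and $\rho\le\sigma\le2\rho$. Let $W'=W_{k+1}$ and perturb at scale $W$.

   Consider the half-open test intervals of length $(1+\eta)W'$ that start at multiples of $\eta W'$. Every interval $(y,y+W']$ lies in one of them. For each bay and test interval, the bad event is that the interval receives more than $(1+\eta)^2\sigma W'$ entries. Since $\sigma W'\ge\rho W'\ge (W')^{0.1}\ge W^{0.05}$, bounds (1) and (2) give
$$p\le\exp(-W^{0.03}/3).$$

   An event depends only on entries whose old times lie in an interval of length $3W$, and hence on at most $6W$ variables. Since $\eta W'\ge1$, an entry can land in at most $4W$ test intervals. Therefore $\kappa\le6W\cdot2h\cdot4W\le W^4$. For large $W_*$ this gives $2ep\kappa^2\le\exp(-W^{0.02})$.

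   After $\lceil200L/W^{0.02}\rceil$ resampling iterations, the timetable is $(W',(1+\eta)^2\sigma W')$-smooth, except with probability $n^2e^{-200L}$.

4. **Accumulated error.** Read upward, the scales above $W_*$ grow by squaring. For large $W_*$, the values of $\eta$ at all scales, including $W_*$, therefore sum to at most $1/4$. So $\sigma$ stays below $e^{1/2}\rho<2\rho$, as step 3 requires. All gaps stay in $[3/2,5/2]$ and all times remain $O(\Lambda)$, even after one more perturbation at scale $W_*$. We have reached a $(W_*,2W_*^{0.1})$-smooth timetable.

5. **Last perturbation.** Perturb at scale $W=W_*$. For any four entries at one bay whose old times differ pairwise by less than $2W$, the bad event is that their new times differ pairwise by less than $4$. No other four entries can end up that close.

   Here $p\le(8/W)^3$. An entry belongs to at most $(8W^{0.1})^3$ such quadruples, so
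$$\kappa\le8\cdot2h\cdot(8W^{0.1})^3=O(W^{1.31}).$$
Thus $2ep\kappa^2=O(W^{-0.38})\le1/2$ for large $W_*$. After $200L$ iterations no bad event occurs, except with probability $n^22^{-200L}$. The timetable now has both required properties. The failure probabilities sum to less than $n^{-120}$.

6. **Communication.** Each event is stored by the keeper of its bay. Each variable is stored by the keeper of one bay whose entry it affects. Events sharing a variable are joined by at most $2h$ covered bays along a leg, so an iteration takes $O(h)$ rounds.

   One application of step 3 therefore takes $O(LW^{0.99}+W^{1.01})=O(L^{1.99})$ rounds, and there are $O(\log\log L)$ of them. Step 5 takes $O(L)$ rounds. Sending the initial delays along the legs and returning the final times takes $O(\Lambda)$ rounds. ∎

### C. Phase Lemmas

**Definition C.1 (Dispersed Markers).** A family of markers is *dispersed* in a phase if both of the following hold:

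- fewer than $\frac12\max(|U|,M)$ of them rest in any connected set $U$ of bays;
- at most $\Lambda/2$ of them visit any one bay.

The first lemma shows that agents can keep up with dispersed markers.

**Lemma C.1.** *Consider a phase of one group. Suppose (I) holds at its start, the working places hold only residents, and all marker moves are supported. Suppose also that, in this phase and the previous one, the markers lie in the union of two dispersed families. Then, with probability at least $1-n^{-120}$, the steps of Section V-B end within $c_1\Lambda$ rounds, no request is refused, and (I) holds afterward. Here $c_1$ is an absolute constant.*

*Proof.*

1. **Clusters are small.** In any configuration satisfying (I), call a connected component of the bays with residents a *cluster*. Every resident's marker rests in its own cluster. A cluster $U$ thus contains at least $|U|$ markers. By hypothesis it contains fewer than $\max(|U|,M)$. Hence it has fewer than $M$ bays and fewer than $M$ markers. For any active agent, the bays $v_{x+1},\dots,v_m$ lie in one cluster, so $m-x<M$.

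2. **Tokens can travel.** Along an agent's route, the bays after position $x$ and up to $m$ have residents. Those strictly between $m$ and $m'$ have relays. If $m'\le d$, the bay $v_{m'}$ is within distance one of one of these agents, or of the agent itself. All these bays are therefore covered. Probing, including the resolution of claims to posts, takes $O(\Lambda)$ rounds.

3. **The assignment restores (I).** A token never goes behind its agent's position $x$. Indeed, either $x=0$, or it is the resident's token there. So the process terminates with $x\le x'\le m'$ and at most one token per bay.

   A bay that once holds a token always holds one. Each bay at a position in $(x',m']$ has held this agent's token, and so is some agent's target. Thus the targets and new markers satisfy (I).

4. **The assignment is fast.** Apply step 1 to this new configuration. Each token stays within the new cluster containing its marker, unless it retreats to position $0$. A cluster has fewer than $M$ such tokens, and each moves fewer than $M$ times. If none of them moves in some round, none moves again. So $M^2=\Lambda$ rounds suffice.

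5. **The legs have low congestion.** A leg has at most $M+\Lambda\le2\Lambda$ bays. Suppose it contains $v=v_i$. If $i>m$, its marker visits $v$ in this phase, which happens for at most $\Lambda$ agents. If $i\le m$, then $v$ has a resident and the old marker rests in the old cluster of $v$. This happens for fewer than $M$ agents. Lemma B.1 therefore applies.

6. **Five working places suffice.** Gaps of at least one put an agent's moves in different rounds. An agent passing through a bay leaves within three rounds of entering. If it occupies or requests a working place there in round $r$, its entry time lies in $(r-4,r]$. There are at most three such agents. The only other users of these places are the old resident and the new resident, since a successful scout goes directly to its vacant post. So every request is granted, and driving takes $O(\Lambda)$ rounds. ∎

The second lemma shows that independent markers of low intensity are dispersed.

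**Lemma C.2.** *Consider agents whose itineraries are independent or form a Poisson process, with at most one marker per agent in a given phase. Suppose that at every bay, the expected number of resting markers is at most $\delta$ and the expected number of visiting markers is at most $\delta\Lambda$. Then, with probability at least $1-n^{-120}$, the markers are dispersed in that phase, even after one arbitrary marker is added.*

*Proof.* A connected set of $k$ bays is traced by a walk around a spanning tree, so there are at most $n\Delta^{2k}$ such sets. Put $j=\max(k,M)$. By (1), a given set contains at least $j/4$ markers with probability at most
$$(4e\delta)^{j/4}=(2\Delta^2)^{-j}.$$
The sum over all sets is at most $n^22^{-M}$. Similarly, some bay has $\Lambda/4$ or more visits with probability at most $n2^{-\Lambda}$. These two bounds sum to less than $n^{-120}$. Outside these events, adding one marker keeps the counts below $j/2$ and $\Lambda/2$. ∎

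### D. Safety and Liveness Proof

*Proof of Theorem VI.1.*

1. Safety follows from Lemma A.1. Every move follows the agent's route.
2. A trip needs at most $n+1$ hops. By induction over turns, the reserved places are empty when a turn begins, and the agent using that turn exits before it ends.
3. An overdue agent on a place is served at that place's next turn. An overdue agent in a lot is preceded by finitely many others, since finitely many agents have a deadline no later than its own. One of them is served in each cycle until its own turn comes. Every agent has a finite deadline, so every agent exits. ∎

There are $n^2-5$ epochs between the last deadline of group $b$ and the start of group $b+2$. This is longer than two cycles of turns. Hence **every group starts with its bank empty**, whatever happened before.

### E. Capacity Proofs

For a session, define $w_\pi$ as follows. Under immediate release, let $w_\pi=\lambda_\pi K$. Under batched release, let $w_\pi$ be the number of its agents with route $\pi$. The hypotheses of Theorems VI.2 and VI.3(1) both give
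$$w_v:=\sum_{\pi\ni v}w_\pi\le\varepsilon K=\delta\Lambda Q/4\qquad\text{for every bay }v.\tag{3}$$

Say that a group *succeeds* if each of its phases runs as in the conclusion of Lemma C.1. In that case all of its agents meet their deadlines.

**Lemma E.1.** *If (3) holds for every session of a group, the group succeeds with probability at least $1-n^{-100}$. Under Poisson demand this remains true with one added agent.*

*Proof.*

1. **Busy bays are selected.** Call $v$ *busy* for session $s$ if $w_v\ge\delta Q/4$. Let $H_s$ be the set of bays selected by the scouts of that session. Under either release rule, a busy bay is missing from $H_s$ with probability at most $e^{-qw_v}\le e^{-125L}$. So every $H_s$ in the group contains all of its busy bays, except with probability $n^{-120}$.

2. **Scout markers.** Give each scout two hypothetical itineraries. The first runs from its release to its exit, as if its claim failed. The second starts $4Q$ phases later from its selected post, as if its claim succeeded. They do not overlap in time, they contain all of its actual marker moves, and they depend on no other agent.

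   Fix a session, one of the two kinds of itinerary, a bay $v$ and a phase. For each route $\pi\ni v$ and selected position, at most one release phase puts the marker at $v$ in that phase. The expected number of scouts with these data is at most $qw_\pi/Q$. The total is at most $qDw_v/Q\le\delta/4$.

   In any phase, at most two sessions contribute itineraries of each kind. A scout's marker visits only the bay where it rests. So Lemma C.2 applies to the scouts.

3. **Traveller markers.** Condition on which agents are scouts and on all their choices, and suppose the event of step 1 holds. Define the travellers' marks as if the relays of session $s$ stood exactly on $H_s$. Their itineraries are then independent or Poisson. A session releases, in expectation, at most $2w_\pi/Q$ travellers with route $\pi$ per phase. The factor two allows for the start-up rule.

   Given the route and the offset $u$, the number of phases from release to the visit of $v$ is fixed. So the expected number of the session's markers visiting $v$ in a given phase is at most $2w_v/Q\le\delta\Lambda/2$. For resting markers there are two cases.

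   - If $v\notin H_s$, then $v$ is not busy. The expected number is at most $2w_v/Q\le\delta/2$.
   - If $v\in H_s$, then for each route only one of the $\Lambda$ offsets makes the marker rest at $v$. The expected number is at most $2w_v/(Q\Lambda)\le\delta/2$.

   At most two sessions have active travellers in any phase. So Lemma C.2 applies to the travellers as well.

4. **Induction over phases.** The group runs for at most $(n^2+5)Q\le2n^4$ phases. It starts with an empty bank, so (I) holds initially.

   Suppose both families are dispersed in every phase. As long as no phase has failed, the first scout of session $s$ to claim a bay of $H_s$ obtains its post, since session $s-6$ has ended. The relays therefore stand exactly on $H_s$ during epochs $s+2$ and $s+3$. The travellers' marks are then those used in step 3, and all moves are supported. Lemma C.1 applies to the next phase, with fresh randomness for its timetable.

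   The total failure probability is at most $n^{-120}+2n^4\cdot3n^{-120}\le n^{-100}$. ∎

*Proof of Theorem VI.3.* An agent waits at most one epoch for its session to begin, and the session lasts six epochs. Lemma E.1 gives part 1. For part 2, take $Q=\max(Q_0,\lceil C/(\varepsilon\Phi)\rceil)$, which is at most $n^2$. All agents belong to session $0$, condition (3) holds, and $7K=O(C+DL^5)$. ∎

*Proof of Theorem VI.2.* Here $K=O(DL^5)$. The agent's deadline is at most $7K$ rounds after it appears, so Lemma E.1 gives the high-probability bound. We now bound the expectation.

1. **Successful groups.** If its group succeeds, a traveller appearing after the first $2K$ rounds exits within $(d+2)\Phi$ rounds. The agent is a scout with probability $qd$, and then needs at most $7K$ rounds. Together these cases contribute at most
$$(d+2)\Phi+7qdK=O(dL^3).$$

2. **Sizes of failures.** Condition on the agent's own choices, and let $b$ be its group. Let $N_i$ be the number of agents in group $i$. Put $Z_i=N_i$ if group $i$ fails, and $Z_i=0$ otherwise.

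   Different groups use disjoint parts of the Poisson process, start with empty banks and ignore each other. So the $Z_i$ are independent. Apart from the added agent, $N_i$ is Poisson with mean $O(n^3K)\le n^5$. By Cauchy–Schwarz,
$$\mathbb EZ_i^8\le(\mathbb EN_i^{16})^{1/2}\,n^{-50}=O(n^{-10})\le2^{-8}.$$
In particular, $\mathbb EZ_i\le1/2$.

3. **The backlog.** Define
$$Y=\max_{0\le k\le b}\,(Z_{b-k}+\dots+Z_b-k)^+ .$$
Suppose the agent becomes overdue in its lot. Consider the start of the current period during which that lot has always held an overdue agent. That moment is a deadline of some group $b-k$. Since then, only agents of groups $b-k,\dots,b$ have become overdue. At least $k-1$ of them have been served, because $n^2$ epochs are longer than a cycle of turns.

   So the lot holds at most $Y+1$ overdue agents, and the agent exits within $Y+2$ cycles. This bound also holds if it becomes overdue on the road.

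4. **Moments of the backlog.** Let $S_k=\sum_{i=b-k}^b(Z_i-\mathbb EZ_i)$. Independence and bounded eighth moments give $\mathbb ES_k^8=O((k+1)^4)$. For $k\ge2$,
$$\big((Z_{b-k}+\dots+Z_b-k)^+\big)^2\le\Big(\big(S_k-\tfrac{k-1}2\big)^+\Big)^2\le\frac{S_k^8}{((k-1)/2)^6}.$$
The terms with $k=0,1$ have bounded expectation. Summing over $k$ gives
$$\mathbb EY^2=O\Big(1+\sum_{k\ge2}k^{-2}\Big)=O(1),$$
uniformly in $b$.

5. **Failed groups.** By Cauchy–Schwarz, failure of group $b$ contributes at most
$$\mathbb E\big[\mathbf 1_{\{b\text{ fails}\}}\,(7K+25n^2(Y+2))\big]\le n^{-50}\cdot O(n^2)=o(1)$$
to the expected trip time. Adding this to step 1 gives $O(d\log^3n)$. ∎
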